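# ON STOPPING TIMES AND FISHER INFORMATION FOR NONPARAMETRIC REGRESSION IN A GENERAL SETTING

Claude

*Autonomous unpublished manuscript*

> Pairs $(Y,X)$ with density $p(y|f(x))\pi(x)$ are sampled up to a stopping time $\tau$ satisfying $E(\tau/n)^\beta\le1$. The regular family $p(y|\theta)$ and the positive continuous design density are known. We find the best constant of the locally minimax mean integrated squared error for every $\beta>0$ and three types of function classes. For an analytic hyperrectangle, stopping never improves the constant. For a Sobolev ellipsoid of order $\alpha>1/2$, it improves Pinsker's constant if and only if $\beta<(1-\alpha)/(1+2\alpha)$. For logarithmically weighted $\ell_q$-bodies of Fourier coefficients, $0<q\le1$, it improves the constant for every finite $\beta$. For these bodies the nonparametric Fisher information is no longer the harmonic mean of the local information, but the value of an extremal problem for trigonometric polynomials. It exceeds the harmonic mean unless the local information is constant, and it equals the arithmetic mean if the local information varies by at most a factor of 2.

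*Key words and phrases.* Nonparametric regression, sequential estimation, Pinsker constant, sparse Fourier series, Toeplitz forms, block thresholding.

## 1. Introduction

Let $(Y_1,X_1),(Y_2,X_2),\dots$ be iid with density $p(y|f(x))\pi(x)$, $x\in[0,1]$. The response function $f$ is to be estimated from the first $\tau$ pairs, where the stopping time obeys

$$\sup_f E_f\{(\tau/n)^\beta\}\le1. \tag{1.1}$$

Accuracy is measured by the minimax mean integrated squared error (MMISE) over a small neighborhood of a given function $f_0$. Let $I(\theta)$ be the Fisher information of $p(y|\theta)$, and call $w(x)=\pi(x)I(f_0(x))$ the local information.

Efromovich (1996) solved this problem for $\beta>1$, for analytic hyperrectangles and Sobolev ellipsoids, and reached two conclusions. First, no stopping rule improves on the fixed sample size $n$. Second, the model and the design enter the best constant only through the harmonic mean of $w$, so that the best design density is proportional to $I^{-1/2}(f_0(x))$. That work builds on Pinsker (1980), Nussbaum (1985), Golubev and Nussbaum (1990) and Efromovich (1989). Efromovich (1995) treats the dual problem of an assigned risk, and the parametric prototype of the first conclusion is due to Wolfowitz (1950).

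The present paper asks how far these conclusions extend. For the two original classes we obtain the best constant under every restriction (1.1). The first conclusion holds for all $\beta>0$ in the analytic case. For the ellipsoid of order $\alpha>1/2$ it holds exactly when $\beta\ge(1-\alpha)/(1+2\alpha)$. We then give classes of absolutely convergent Fourier series, including compact convex ones, for which both conclusions fail even when $\beta>1$, and we find their best constant. In all cases the constant is approached by stopping rules that ignore the responses, so the whole gain comes from randomizing the sample size.

Sharp constants for sparse classes and a fixed sample size go back to Donoho and Johnstone (1994), who treated $\ell_q$-balls in white Gaussian noise. Su and Candès (2016) and Guo, Ghosh, Weng and Maleki (2024) treat sparse linear regression with an isotropic Gaussian design, and the latter authors point out the lack of sharp constants for more general designs. In our setting a nonconstant $w$ correlates the empirical Fourier coefficients, and this changes the constant.

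Several ideas are borrowed. Jin, Zhang and Zhang (2014) showed, for Hamming loss, that small clusters of correlated coefficients are least favorable and should be screened by $\chi^2$ tests. Overlapping blocks appear in Cai and Silverman (2001). Our pilot estimator is a nonlinear relative of the selector of Candès and Tao (2007), and the scoring step is that of Efromovich (1996). Random early termination under a constraint on mean length is familiar in channel coding; see Polyanskiy, Poor and Verdú (2011).

Section 2 gives the lower bounds and Section 3 the matching estimators. Section 4 analyzes the new constants. Sections 5 and 6 contain examples and remarks, and Section 7 the proofs.

## 2. Lower bound

Let $f_0$ be continuous, with range in the interior of a compact interval $K$. The densities $p(y|\theta)$ are taken with respect to a measure $\mu$. We use three conditions, which are implied by conditions R1–R5 of Efromovich (1996).

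**C1.** The map $\theta\mapsto\sqrt{p(\cdot|\theta)}$ is differentiable in $L_2(\mu)$ on a neighborhood of $K$. On $K$ its derivative is Lipschitz and $I(\theta)>0$.

**C2.** For almost all $y$, the function $l(y|\theta)=\ln p(y|\theta)$ has three derivatives in $\theta\in K$, with $|l''|\le M_2(y)$ and $|l'''|\le M_3(y)$. Moreover, $\sup_{\theta\in K}E_\theta\{M_2^2(Y)+M_3(Y)\}<\infty$.

**C3.** The density $\pi(x)$ is continuous and positive on $[0,1]$.

The symbol $\pi$ without an argument is the usual number. Put $e_j(x)=\exp(2\pi ijx)$ and let $\|\cdot\|$ be the norm of $L_2(0,1)$. For a real function $h$, set $h_0=\int h$ and $h_j=\sqrt2\int h\bar e_j$, $j\ge1$. Then $h=h_0+\sqrt2\operatorname{Re}\sum_{j\ge1}h_je_j$ and $\|h\|^2=\sum_{j\ge0}|h_j|^2$. The three classes are

$$H=\{h:\ |\operatorname{Re}h_j|,\,|\operatorname{Im}h_j|\le Qe^{-\alpha j},\ j\ge0\},\qquad \alpha>0,$$

$$\mathscr E=\Big\{h:\ \sum_{j\ge0}(1+(2\pi j)^{2\alpha})|h_j|^2\le Q\Big\},\qquad \alpha>1/2,$$

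$$W=\Big\{h:\ \sum_{j\ge0}\ln^s(e+j)\,|h_j|^q\le Q\Big\},\qquad 0<q\le1,\quad s>\gamma:=1-q/2.$$

For each of them there is an $s'>1/2$ such that

$$\sup_h\sum_{j\ge0}\ln^{s'}(e+j)\,|h_j|<\infty. \tag{2.1}$$

For $W$ one can take $s'=s/q$.

If $\mathscr F$ is one of these classes, its localization is $\{f_0+h:h\in\mathscr F,\ \|h\|\le\rho\}$. By (2.1), this set shrinks to $f_0$ in the uniform norm as $\rho\to0$. We take $\rho$ so small that its members have range in the interior of $K$. Define

$$R_n(\mathscr F,\rho,\beta)=\inf\sup_fE_f\|\hat f_\tau-f\|^2.$$

The supremum, here and in (1.1), is over the localized class. The infimum is over all sequential estimators satisfying (1.1), and these may depend on everything except $f$. The value $\beta=\infty$ stands for the restriction $\tau\le n$, that is, for a fixed sample size.

Put $d=\int_0^1w^{-1}(x)\,dx$, so that $F=1/d$ is the harmonic mean of $w$. Two further quantities are needed.

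The first describes a random sample size $Tn$. For a random variable $T\ge0$, let $\chi_T(u)=E(1+Tu)^{-2}$ and

$$\kappa(T)=(1+\alpha^{-1})\int_0^\infty\chi_T(u)^{1+1/(2\alpha)}\,du,\qquad \kappa(\alpha,\beta)=\inf_{ET^\beta\le1}\kappa(T). \tag{2.2}$$

For $\beta=\infty$ the restriction is $T\le1$. A constant $T=t$ gives $\kappa(T)=1/t$, so $\kappa(\alpha,\beta)\le1$. Markov's inequality shows that $\kappa(\alpha,\beta)>0$.

The second is the nonparametric Fisher information for $W$. For a nonzero complex polynomial $g=\sum_{k\ge0}g_ke_k$, write

$$|g|_q=\Big(\sum|g_k|^q\Big)^{1/q},\qquad \|g\|_w^2=\int|g|^2w,\qquad k_q(g)=(|g|_q/\|g\|)^{q/\gamma}.$$

The number $k_q(g)$ is an effective number of frequencies. It equals $k$ if $g$ has $k$ nonzero coefficients, all of the same modulus. Set

$$F_q=F_q(w)=\inf_g\ k_q(g)\,\frac{\|g\|_w^2}{\|g\|^2}. \tag{2.3}$$

The optimal risks are

$$a_n(H)=\frac{\ln n}{\alpha nF}, \tag{2.4}$$

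$$a_n(\mathscr E)=PQ^{1/(2\alpha+1)}\Big(\frac{\kappa(\alpha,\beta)}{nF}\Big)^{2\alpha/(2\alpha+1)}, \tag{2.5}$$

$$a_n(W)=C(q,s)\,Q\,\frac{(\ln n)^{\gamma-s}}{(t_\beta\,nF_q)^{\gamma}}. \tag{2.6}$$

Here $P=(2\alpha+1)^{1/(2\alpha+1)}[\alpha/(\pi(\alpha+1))]^{2\alpha/(2\alpha+1)}$ is Pinsker's constant, and

$$C(q,s)=\max_{c>q/2}(2c-q)^\gamma c^{-s},\qquad t_\beta=(1+\beta/\gamma)^{1/\beta},\qquad t_\infty=1.$$

The maximum is attained at $c_*=sq/(2(s-\gamma))$.

**THEOREM 2.1.** *Let* C1–C3 *hold, let $0<\beta\le\infty$ and let $\mathscr F$ be $H$, $\mathscr E$ or $W$, with parameters in the ranges given above. Then, for every sufficiently small $\rho>0$,*

$$\liminf_{n\to\infty}R_n(\mathscr F,\rho,\beta)/a_n(\mathscr F)\ge1.$$

## 3. Method of sharp-optimal estimation

The procedure consists of a pilot estimator, a random choice of the sample size, one scoring step and smoothing. Fix a small $\varepsilon>0$ and a large $B$. With $[\cdot]_{-B}^B$ denoting truncation to $[-B,B]$, put

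$$\psi(y|\theta)=[l'(y|\theta)]_{-B}^B-E_\theta\{[l'(Y|\theta)]_{-B}^B\},\qquad I_B(\theta)=E_\theta\{\psi(Y|\theta)l'(Y|\theta)\}.$$

*Pilot estimator.* Let $r=\lfloor n/\ln\ln n\rfloor$, $\Psi(x,t)=E_{f_0(x)+t}\,\psi(Y|f_0(x))$ and

$$S_j(h)=r^{-1}\sum_{l=1}^r[\psi(Y_l|f_0(X_l))-\Psi(X_l,h(X_l))]\,e_j(X_l).$$

Set $\ell_j=C_0(\ln(n+j)/r)^{1/2}$, where $C_0$ is a large constant. Take a sequence that is dense in $\{h\in\mathscr F:\|h\|\le\rho\}$ for the uniform norm. Let $\tilde h$ be its first member with $|S_j(\tilde h)|\le2\ell_j$ for all $j\ge0$, and let $\tilde h=0$ if there is none. Put $\tilde f=f_0+\tilde h$.

*Stopping time.* The variable $U=\int_0^{X_{r+1}}\pi(x)\,dx$ is uniform on $[0,1]$ for every $f$. We use it to generate a variable $T$, specified below, that takes values in a compact subinterval of $(0,\infty)$ and has $ET^\beta<1$. For $\beta=\infty$ this means that $T$ is bounded by a constant less than 1. Set

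$$m=\lceil Tn\rceil,\qquad \tau=r+1+m.$$

Then (1.1) holds for large $n$.

*Scoring.* For $j\ge1$, define

$$z_j=\tilde h_j+\frac{\sqrt2}{m}\sum_{l=r+2}^{\tau}V_l\,\bar e_j(X_l),\qquad V_l=\frac{\psi(Y_l|\tilde f(X_l))}{\pi(X_l)I_B(\tilde f(X_l))}. \tag{3.1}$$

For $j=0$ omit the factor $\sqrt2$.

*Smoothing.* Form the function with coefficients $\lambda_jz_j$, project it onto the ball $\|h\|\le\rho$ and add $f_0$. The result is $\hat f_\tau$. It remains to choose $T$ and the weights $\lambda_j$.

For $H$, take $T=1-\varepsilon$ and $\lambda_j=1\{j\le\ln n/(2\alpha)\}$.

For $\mathscr E$, take $T$ with $\kappa(T)\le(1+\varepsilon)\kappa(\alpha,\beta)$. The law of $T$ determines a nonincreasing function $v_T$ through

$$\chi_T(v_T(x))=\min(x^{2\alpha},1),\qquad x>0.$$

Put $c_\alpha=2\alpha^2/((\alpha+1)(2\alpha+1))$, and let $N>0$ minimize $Q(2\pi N)^{-2\alpha}+2dc_\alpha\kappa(T)N/n$. The weights are

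$$\lambda_0=1,\qquad \lambda_j=\frac{Tv_T(j/N)}{1+Tv_T(j/N)},\quad j\ge1. \tag{3.2}$$

When $T$ is constant, these are Pinsker's weights.

For $W$, take $T=(1-\varepsilon)\max(t_\beta U^{1/\gamma},\eta)$. Since $E(t_\beta U^{1/\gamma})^\beta=1$, a small $\eta>0$ gives $ET^\beta<1$. For $\beta=\infty$ take $T=1-\varepsilon$. In both cases

$$\Pr(T\le t)\le\big(t/((1-\varepsilon)t_\beta)\big)^\gamma,\qquad t>0. \tag{3.3}$$

Fix a large window length $J$, identify $g\in\mathbb C^J$ with $\sum_{k<J}g_ke_k$, and let

$$\|g\|_*=\sup\Big\{\Big|\int g\bar u\Big|:\ u\in\mathbb C^J,\ \int|u|^2/w\le1\Big\}.$$

This is the Mahalanobis norm for the Toeplitz matrix with symbol $1/w$. Put

$$j_0=\lceil n^{q/2}(\ln n)^{-s}\rceil,\qquad j_1=e^{\sqrt n},$$

$$L_j=\max(\ln(jn^{-q/2}),0)+\varepsilon\ln n,\qquad \sigma_j^2=2(1+\varepsilon)^3L_j/m.$$

For $j_0-J<j\le j_1$, call the window $z^{(j)}=(z_j,\dots,z_{j+J-1})$ significant if

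$$\|z^{(j)}\|_*>(1+\varepsilon)\sigma_j.$$

Set $\lambda_k=1$ if $k<j_0$ or if the frequency $k$ belongs to a significant window. Otherwise set $\lambda_k=0$.

**THEOREM 3.1.** *Under the assumptions of Theorem* 2.1, *for every $\varepsilon'>0$ the tuning constants can be chosen so that, for all sufficiently small $\rho$,*

$$\limsup_{n\to\infty}\ \sup_fE_f\|\hat f_\tau-f\|^2/a_n(\mathscr F)\le1+\varepsilon',$$

*where the supremum is over the localized class.*

Thus (2.4)–(2.6) give the sharp MMISE convergence as $n\to\infty$ and then $\rho\to0$.

## 4. The critical moment and the nonparametric Fisher information

Formula (2.4) does not involve $\beta$. The ellipsoid bound of Efromovich (1996) is (2.5) with $\kappa(\alpha,\beta)$ replaced by 1. The next result gives its exact range of validity.

**THEOREM 4.1.** *Let $\alpha>1/2$ and $0<\beta\le\infty$. Then $\kappa(\alpha,\beta)=1$ if and only if*

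$$\beta\ge\frac{1-\alpha}{1+2\alpha}. \tag{4.1}$$

*If* (4.1) *fails, some two-valued $T$ with $ET^\beta=1$ has $\kappa(T)<1$.*

For $\alpha\ge1$, therefore, a moment of any positive order is enough to rule out a gain. For $1/2<\alpha<1$ there is a positive critical order. For $W$ every finite order allows a gain, since stopping has the effect of multiplying the sample size by $t_\beta>1$.

We turn to $F_q$. Let $\bar w=\int w$ and $\omega=\max_{k\ge1}|\int we_k|$.

**THEOREM 4.2.** *Let $w$ be positive and continuous on $[0,1]$, and let $0<q\le1$.*

(i) *We have $F\le F_1\le F_q\le\bar w$, and $F<F_1$ unless $w$ is constant.*

(ii) *If $\omega\le\min w$, and in particular if $\min w\ge\bar w/2$, then $F_q=\bar w$.*

(iii) *If $\omega>\bar w/2$, then $F_q<\bar w$.*

The reason for the difference from $F$ is as follows. An isolated frequency is spread over all of $[0,1]$ and receives the average information $\bar w$. A cluster of frequencies can concentrate where $w$ is small, but it uses more of the budget $Q$. Formula (2.3) balances these two effects.

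## 5. Examples

*Case 1 (Normal location model).* Let $Y=f(X)+\xi$ with $\xi\sim N(0,\sigma^2)$, and take $q=s=1$. Then $W$ is compact, convex and symmetric, and $C(1,1)=1$. For any continuous design density with $\pi(x)\ge1/2$, Theorem 4.2 gives $F_1=\sigma^{-2}$ and

$$a_n(W)=\frac{Q\sigma}{\sqrt{(1+2\beta)^{1/\beta}\,n\ln n}}.$$

Under $E\tau\le n$, a sequential estimator is asymptotically as accurate as the best estimator based on $3n$ observations. Under $E\tau^2\le n^2$, the factor is $\sqrt5$. Moreover, all these design densities are optimal, since $F_1\le\bar w=\sigma^{-2}$ always. For $H$ and $\mathscr E$ only the uniform density is optimal.

*Case 2 (Poisson regression model).* Here $I(\theta)=1/\theta$. Let $f_0$ be positive and nonconstant, with $\max f_0\le2\min f_0$. The uniform design gives

$$F=\Big(\int f_0\Big)^{-1}<\int f_0^{-1}=F_q.$$

The design that is optimal for $H$ and $\mathscr E$ has density proportional to $f_0^{1/2}$. For that design,

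$$F_q\le\frac{\int f_0^{-1/2}}{\int f_0^{1/2}}<\Big(\int f_0^{-1/2}\Big)^2<\int f_0^{-1}.$$

On $W$ it is therefore strictly worse than the uniform design.

## 6. Extensions

*Nonrandom design.* Formula (2.6) does not carry over to the equidistant points $l/n$. Let $b=(Q/\ln^s(e+n))^{1/q}$. For large $n$ the functions $f_0(x)\pm\sqrt2\,b\sin(2\pi nx)$ belong to the localized class and agree at all design points. Hence the MMISE is at least $b^2$, which decreases only logarithmically.

*Scope.* Our results are local in $f$, and the design points are iid. We do not treat $\alpha\le1/2$, adaptation or a sequential choice of the design points. When (4.1) fails, we know $\kappa(\alpha,\beta)$ only as the value of the convex problem (2.2). The estimators serve to prove sharpness and are not meant for computation.

## 7. Proofs

We write $C$ and $c$ for positive constants that do not depend on $n$ or $f$. Three elementary facts will be used.

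First, let $T$ be bounded away from 0. Since $E\{v/(1+Tv)\}=\int_0^v\chi_T(u)\,du$,

$$E\frac{v}{1+Tv}-v\chi_T(v)=E\frac{Tv^2}{(1+Tv)^2}=\int_0^\infty(\chi_T(u)-\chi_T(v))_+\,du. \tag{7.1}$$

Putting $v=v_T(x)$ and integrating first in $x$, we get

$$\int_0^1E\frac{Tv_T^2(x)}{(1+Tv_T(x))^2}\,dx=c_\alpha\kappa(T). \tag{7.2}$$

Second, direct minimization gives

$$\min_{N>0}\big\{Q(2\pi N)^{-2\alpha}+2dc_\alpha\kappa N/n\big\}=PQ^{1/(2\alpha+1)}(\kappa d/n)^{2\alpha/(2\alpha+1)}. \tag{7.3}$$

Third, C1 and C2 imply $E_\theta l'=0$ and $E_\theta (l')^2=-E_\theta l''=I(\theta)$ in the interior of $K$. The last identity follows by comparing Taylor's formula with the usual LAN expansion. Suppose that $f$ is the true function and that $f+u\delta$ has range in $K$ for $u$ in a fixed bounded interval containing 0. Then the log-likelihood ratio of $f+u\delta$ to $f$, based on $m$ observations, equals

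$$u\Delta-\tfrac12u^2\mathcal I+R(u),\qquad \mathcal I=m\int\delta^2(x)\pi(x)I(f(x))\,dx. \tag{7.4}$$

Here $\Delta=\sum_{l\le m}\delta(X_l)l'(Y_l|f(X_l))$ has mean 0 and variance $\mathcal I$. By C2,

$$E\sup_u|R(u)|\le C\big(m^{1/2}\|\delta\|_\infty^2+m\|\delta\|_\infty^3\big).$$

**PROOF OF THEOREM 2.1.**

*Step 1 (Normal priors).* Let $v\ge0$ be a step function with compact support in $(0,\infty)$, and let $N\to\infty$ with $N=o(\sqrt n)$. Fix $J$ and put

$$D_k(x)=J^{-1/2}\sum_{j=0}^{J-1}e_j(x-k/J),\qquad w_k=\int|D_k|^2w,\qquad 0\le k<J.$$

By Fejér's theorem, $d_J:=J^{-1}\sum_k w_k^{-1}\to d$ as $J\to\infty$.

The functions $\sqrt2\operatorname{Re}(D_ke_{bJ+1})$ and $\sqrt2\operatorname{Im}(D_ke_{bJ+1})$, $b=0,1,\dots$, are orthonormal and bounded by $\sqrt{2J}$. If $\varphi$ is one of them, then $\int\varphi^2w\to w_k$ as $b\to\infty$, by the Riemann–Lebesgue lemma. Define a prior by

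$$f=f_0+n^{-1/2}\sum_\varphi\theta_\varphi\varphi.$$

The sum is over the $O(N)$ functions with $v(bJ/N)>0$. The $\theta_\varphi$ are independent, with law $N(0,v(bJ/N)/w_k)$ conditioned on $[-A,A]$. Under this prior $\|f-f_0\|_\infty\le CN/\sqrt n\to0$.

Fix one coordinate $\theta=\theta_\varphi$, write $v$ for $v(bJ/N)$, and condition on the other coordinates. Apply (7.4) at the true $\theta$, with $\delta=n^{-1/2}\varphi$ and $m=\lceil tn\rceil$, $t>0$. Up to a factor $1+o_P(1)$ that is uniform on $[-A,A]$, the posterior density is a normal density conditioned on $[-A,A]$. Before conditioning, its variance and mean are

$$\varsigma^2=\frac{v}{w_k(1+tv)}\qquad\text{and}\qquad \varsigma^2(tw_k\theta+\Delta).$$

This mean has second moment at most $v/w_k+o(1)$. It therefore lies in $[-A/2,A/2]$ with probability at least $1-C/A^2$, where $C$ does not depend on $A$. It follows that, for any $\varepsilon>0$, we can choose $A$ so that for large $n$

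$$\Pr\big(\text{posterior variance at time }\lceil tn\rceil\ge\varsigma^2-\varepsilon\big)\ge1-\varepsilon. \tag{7.5}$$

This holds uniformly in $\varphi$, in the other coordinates and in $t$ from a given finite set.

Suppose that the event $\Omega$ that $f$ belongs to the localized class has prior probability tending to 1. Given a sequential estimator, put $T=(\tau/n)1_\Omega$. Then $ET^\beta\le1$ under the joint law of $f$ and the data. Let $\hat\theta_\varphi$ be $\sqrt n\int(\hat f_\tau-f_0)\varphi$ truncated to $[-A,A]$, and let it be 0 if $\tau=\infty$. By Bessel's inequality the maximal risk is at least

$$n^{-1}\sum_\varphi E(\hat\theta_\varphi-\theta_\varphi)^2-o(N/n).$$

Take a finite grid $0=t_0<t_1<t_2<\cdots$. The event $\{t_{i-1}<\tau/n\le t_i\}$, and the value of $\hat\theta_\varphi$ on it, are determined by the first $\lceil t_in\rceil$ observations. We include $\tau=0$ in the first event. On the $i$th event, the conditional squared error is thus at least the posterior variance at time $\lceil t_in\rceil$.

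The function $t\mapsto v/(1+tv)$ is Lipschitz and vanishes at infinity. Choose the grid fine and long, and then use (7.5). This shows that $E(\hat\theta_\varphi-\theta_\varphi)^2\ge w_k^{-1}E\{v/(1+Tv)\}$, up to an arbitrarily small error. Summing over $\varphi$ and letting $J\to\infty$, we obtain

$$\liminf_{n\to\infty}\frac{nR_n}{2Nd}\ge\inf_{ET^\beta\le1}\Phi(v,T),\qquad \Phi(v,T)=\int_0^\infty E\frac{v(x)}{1+Tv(x)}\,dx. \tag{7.6}$$

This bound is valid whenever $\Pr(\Omega)\to1$ for all large $J$ and all $A$.

*Step 2 (Hyperrectangle).* Take $N=(\ln n-\ln\ln n)/(2\alpha)$ and $v=V1_{[\eta,1)}$. The nonzero coefficients of $f-f_0$ are $O(n^{-1/2})$, while their permitted size is at least $c(\ln n/n)^{1/2}$. Hence $\Pr(\Omega)=1$ for large $n$.

Let $\beta'=\min(\beta,1)$. By Jensen's inequality and subadditivity,

$$E(V^{-1}+T)^{-1}\ge\big[E(V^{-1}+T)^{\beta'}\big]^{-1/\beta'}\ge(1+V^{-\beta'})^{-1/\beta'}.$$

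Letting $V\to\infty$ and $\eta\to0$ in (7.6) proves the assertion for $H$.

*Step 3 (Ellipsoid).* Let $Q'<Q$, define $N$ by $(2Nd/n)(2\pi N)^{2\alpha}=Q'$, and require $\int x^{2\alpha}v(x)\,dx\le1$. Since $\alpha>1/2$, we have $N=o(\sqrt n)$. The sum defining $\mathscr E$ is at most

$$n^{-1}\sum_\varphi\big[1+(2\pi(b+1)J)^{2\alpha}\big]\theta_\varphi^2.$$

This variable has mean at most $Q'd_J/d+o(1)$ and variance $O(1/N)$. Thus $\Pr(\Omega)\to1$ for large $J$.

The laws with $ET^\beta\le1$ form a convex, weakly compact set. The function $\Phi$ is continuous and affine in the law of $T$, and concave in $v$ on a convex set. Under these conditions the minimax theorem of Fan (1953) gives $\sup_v\inf_T\Phi=\inf_T\sup_v\Phi$.

Let $T$ be bounded away from 0. By (7.1), $x^{2\alpha}v_T(x)$ is bounded, and it vanishes for $x\ge1$. We can therefore choose $z>0$ so that $v(x)=v_T(x/z)$ has $\int x^{2\alpha}v=1$. Equations (7.1) and (7.2) give $\Phi(v,T)=z^{-2\alpha}+c_\alpha\kappa(T)z$. Approximating $v$ from below by step functions yields

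$$\sup_v\Phi(v,T)\ge\min_{z>0}\{z^{-2\alpha}+c_\alpha\kappa(T)z\}.$$

This inequality extends to every $T$, because $\Phi(v,T)\ge\Phi(v,T+\eta)$ and $\kappa(T+\eta)\uparrow\kappa(T)$ as $\eta\downarrow0$. Now (7.6) and (7.3) give the bound (2.5) with $Q'$ in place of $Q$. Let $Q'\uparrow Q$.

*Step 4 (The class $W$).* Fix $g\in\mathbb C^J$ with $\|g\|_w=1$, a small $\varepsilon>0$, and finitely many times $t_i>0$ with weights $\nu_i>0$, $\sum\nu_i=1$. Put $N=\lfloor n^{c_*}\rfloor$, $L=(c_*-q/2)\ln n$ and

$$A_i^2=\frac{2(1-2\varepsilon)L}{t_in},\qquad B_i=\Big\lfloor\frac{\nu_iQ}{\ln^s(e+2N)\,A_i^q\,|g|_q^q}\Big\rfloor,\qquad M=\Big\lfloor\frac{N}{J\sum_iB_i}\Big\rfloor.$$

Then $B_i=n^{q/2+o(1)}$ and $\ln M=(1+o(1))L$.

Among the frequencies in $(N,2N]$, choose disjoint bands, $B_i$ of them of type $i$. Each band consists of $M$ disjoint windows of length $J$. In each band select one window, uniformly and independently. If the band has type $i$ and the selected window starts at $j$, add $A_i\sqrt2\operatorname{Re}(ge_j)$ to $f_0$. The resulting $h=f-f_0$ belongs to $W$, and $\|h\|_\infty\le\sqrt2(Q/\ln^sN)^{1/q}\to0$. For large $n$ the prior is thus supported on the localized class, and $T=\tau/n$ satisfies $ET^\beta\le1$.

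Fix a band of type $i$ and condition on the other bands. Let $\delta_1,\dots,\delta_M$ be its possible signals, and let $P_1,\dots,P_M$ be the corresponding laws of the first $\lfloor t_in\rfloor$ observations. Let $P_0$ be the law when the band is empty. In (7.4), with $\delta=\delta_k$ and $u=-1$, the Riemann–Lebesgue lemma gives $\mathcal I=2(1-2\varepsilon)L(1+o(1))$. By Chebyshev's inequality, uniformly in $k$ and in the other bands,

$$P_k(dP_k/dP_0>M^{1-\varepsilon})\to0. \tag{7.7}$$

Let $\hat h$ be the projection of $\hat f_\tau-f_0$ onto the band. Let $p_k$ be the squared cosine of the angle between $\hat h$ and $\delta_k$, with $p_k=0$ if $\hat h=0$. The $\delta_k$ are orthogonal, so $\sum_kp_k\le1$. Also, $\|\hat h-\delta_k\|^2\ge A_i^2\|g\|^2(1-p_k)$. The variable $p_k1\{T\le t_i\}$ depends only on the first $\lfloor t_in\rfloor$ observations. Changing measure to $P_0$ and using (7.7), we get

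$$M^{-1}\sum_kE_k\big[p_k1\{T\le t_i\}\big]\le M^{-\varepsilon}+o(1).$$

The band therefore contributes at least $A_i^2\|g\|^2[\Pr(T\le t_i)-o(1)]$ to the Bayes risk. Summing over the bands, we find that the Bayes risk is at least

$$(1-2\varepsilon)^\gamma\,C(q,s)\,Q\,\frac{(\ln n)^{\gamma-s}}{n^{\gamma}}\ \frac{\|g\|^2}{|g|_q^q}\Big[\sum_i\nu_it_i^{-\gamma}\Pr(T\le t_i)-o(1)\Big]. \tag{7.8}$$

By (2.3), the supremum of $\|g\|^2/|g|_q^q$ subject to $\|g\|_w=1$ is $F_q^{-\gamma}$.

For $\beta=\infty$, use the single time $t_1=1$. For $\beta<\infty$, take $t_i=it_\beta/k$, $1\le i\le k$, and put $t_0=0$. Let $\nu_i=t_i^\gamma(t_i^\beta-t_{i-1}^\beta)/Z_k$, where $Z_k$ is the normalizing constant. The sum in (7.8) is then at least

$$Z_k^{-1}E(t_\beta^\beta-T^\beta)\ge Z_k^{-1}\beta/\gamma.$$

As $k\to\infty$, we have $Z_k\to\beta t_\beta^{\beta+\gamma}/(\beta+\gamma)=(\beta/\gamma)t_\beta^\gamma$. Letting $k\to\infty$ and $\varepsilon\to0$ proves the assertion for $W$. □

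The proof of the upper bound uses two lemmas.

**LEMMA 7.1.** *Given $\varepsilon>0$, take $B$ large, then $C_0$ large and $\rho$ small. Outside an event of probability $O(n^{-2})$, determined by the first $r$ observations, the following holds uniformly in $f$ and $j$. Conditionally on the first $r+1$ observations,*

$$z_j=h_j+b_j+\xi_j,\qquad |b_j|=o(n^{-1/2}),\qquad E\xi_j=0,$$

*where $b_j$ is nonrandom. The variables $V_l$ are uniformly bounded, and*

$$\pi(x)E\{V_l^2\mid X_l=x\}\le(1+\varepsilon)/w(x). \tag{7.9}$$

**LEMMA 7.2.** *For every small $\varepsilon>0$ there is an integer $J'$ with the following property. If $J>2J'$ and $0\ne g\in\mathbb C^J$, then*

$$\frac{\|g\|^2}{\|g\|_*^{2\gamma}}\le(1+C\varepsilon)F_q^{-\gamma}|g|_q^q+C\varepsilon^{-q}|g^\partial|_q^q.$$

*Here $g^\partial$ retains the first $J'$ and the last $J'$ coordinates of $g$, and $C$ depends only on $w$ and $q$.*

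**PROOF OF THEOREM 3.1.** The final projection does not increase the loss and makes it at most $4\rho^2$. We may thus ignore the exceptional event of Lemma 7.1 and bound the loss before projection. By (7.9), $E\{|\xi_j|^2\mid T\}\le2(1+\varepsilon)d/(Tn)$.

*Hyperrectangle.* The retained coefficients contribute at most $(1+C\varepsilon+o(1))d\ln n/(\alpha n)$. The others contribute $O(1/n)$.

*Ellipsoid.* We first check that the required $T$ exists. Replace a nearly optimal $T$ in (2.2) by $(1-\eta')(\min(T,L)+\eta)$, choosing first $\eta'$ small, then $\eta$ small and then $L$ large. The moment restriction becomes strict. The value of $\kappa$ increases by an arbitrarily small amount, by dominated convergence and the identity $\kappa(cT)=\kappa(T)/c$.

The terms $\lambda_jb_j$ have total squared norm $o(N/n)$ and are negligible. By (3.2), $E(1-\lambda_j)^2=\min((j/N)^{2\alpha},1)$. Hence the expected squared bias is at most $Q(2\pi N)^{-2\alpha}$. The integrand in (7.2) is decreasing, so the variance is at most

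$$2(1+\varepsilon)dc_\alpha\kappa(T)N/n+O(1/n).$$

The assertion follows from (7.3).

*The class $W$.* The frequencies below $j_0$ contribute $O(j_0/n)=o(a_n)$. The energy of $h$ above $j_1$ is at most $(Q/\ln^sj_1)^{2/q}=O(n^{-s/q})=o(a_n)$.

Write $h^{(j)}$ for a window of true coefficients and $\zeta^{(j)}=z^{(j)}-h^{(j)}$. Until the last step we condition on $T$. Every fixed moment of $\sqrt n\,\|\zeta^{(j)}\|$ is bounded. We claim that

$$\Pr(\|\zeta^{(j)}\|_*>\sigma_j)\le Ce^{-(1+\varepsilon)L_j}. \tag{7.10}$$

Indeed, fix $u\in\mathbb C^J$ with $\int|u|^2/w=1$. Then $\operatorname{Re}\sum_k\xi_{j+k}\bar u_k$ is the centered average of the bounded variables $V_l\sqrt2\operatorname{Re}(ue_j)(X_l)$. By (7.9) and the Riemann–Lebesgue lemma, their variance is at most $1+\varepsilon+o(1)$. Since $L_j=O(\sqrt n)$, we have $\sigma_j\to0$ uniformly. Bernstein's inequality therefore bounds the probability of exceeding $(1-\eta'')\sigma_j$ by

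$$\exp\{-(1-\eta'')^2(1+\varepsilon)^2(1-o(1))L_j\}.$$

Take $\eta''$ small relative to $\varepsilon$, use a sufficiently fine finite net of vectors $u$, and note that the biases are $o(\sigma_j)$. This proves (7.10).

Call a window large if $\|h^{(j)}\|_*>\varepsilon\sigma_j$. A large window has $|h^{(j)}|_q^q\ge c(\ln n/n)^{q/2}$. On the other hand, the sum of $|h^{(j)}|_q^q$ over the tested windows is at most $C(\ln n)^{-s}$. Consequently,

$$\sum_{j\text{ large}}E\|\zeta^{(j)}\|^2\le Cn^{-1}(n/\ln n)^{q/2}(\ln n)^{-s}=o(a_n). \tag{7.11}$$

If a significant window is not large, then $\|\zeta^{(j)}\|_*>\sigma_j$. By (7.10) and Hölder's inequality, such windows contribute at most

$$Cn^{-1}\sum_je^{-(1+\varepsilon/2)L_j}\le Cn^{-1+q/2-\varepsilon}=o(a_n).$$

Thus the total error in the retained coefficients is $o(a_n)$.

A discarded frequency in $[j_0,j_1]$ belongs to $J$ tested windows, none of them significant. The discarded energy in this range is therefore at most

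$$J^{-1}\sum_j\|h^{(j)}\|^2\,1\{z^{(j)}\text{ is not significant}\}.$$

If $\|h^{(j)}\|_*>(1+\varepsilon)^2\sigma_j$ and the window is not significant, then $\|h^{(j)}\|\le C\varepsilon^{-1}\|\zeta^{(j)}\|$. By (7.11), these terms contribute $o(a_n)$. For each remaining nonzero term,

$$T\le\frac{2(1+\varepsilon)^7L_j}{n\|h^{(j)}\|_*^2}.$$

We now average over $T$. By (3.3), the risk is at most

$$(1+C\varepsilon)\,J^{-1}\sum_j\Big(\frac{2L_j}{t_\beta n}\Big)^\gamma\frac{\|h^{(j)}\|^2}{\|h^{(j)}\|_*^{2\gamma}}+o(a_n).$$

From here on $C$ does not depend on $\varepsilon$ or $J$. Apply Lemma 7.2. Each frequency lies in at most $J$ windows and in the boundary part of at most $2J'$ of them. Since $L_j$ is nondecreasing, the main term is at most

$$\Big[(1+C\varepsilon)F_q^{-\gamma}+C\varepsilon^{-q}J'/J\Big](t_\beta n)^{-\gamma}\sum_{j>j_0-J}(2L_j)^\gamma|h_j|^q.$$

For these $j$, the ratio $x=\ln j/\ln n$ is at least $q/4$ when $n$ is large. Hence

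$$\frac{(2L_j)^\gamma}{\ln^sj}=\frac{((2x-q)_++2\varepsilon)^\gamma}{x^s}(\ln n)^{\gamma-s}\le\big(C(q,s)+C\varepsilon^\gamma\big)(\ln n)^{\gamma-s}.$$

It remains to use the definition of $W$ and to take first $\varepsilon$ small and then $J$ large. □

**PROOF OF LEMMA 7.1.** We have

$$I_B(\theta)=\int|l'\sqrt p|\,\min(|l'\sqrt p|,B\sqrt p)\,d\mu.$$

By C1 this function is continuous, and by Dini's theorem it increases to $I$ uniformly on $K$. Also, $E_\theta\psi^2(Y|\theta)\le I_B(\theta)$.

Condition C1 implies that $\theta\mapsto p(\cdot|\theta)$ has a Lipschitz derivative in $L_1(\mu)$. Since $\psi$ is bounded, it follows that, uniformly on $K$,

$$\frac{\partial}{\partial\theta'}E_{\theta'}\psi(Y|\theta)=I_B(\theta)+O(|\theta'-\theta|),\qquad E_{\theta'}\psi^2(Y|\theta)\le I_B(\theta)+C|\theta'-\theta|.$$

Both $f$ and $\tilde f$ are uniformly close to $f_0$ when $\rho$ is small. These relations therefore yield (7.9), the bound $|b_j|\le C\|\tilde h-h\|^2$, and $c\le\partial\Psi/\partial t\le C$ in the relevant range. It remains to show that $\delta=\tilde h-h$ satisfies $\|\delta\|^2=o(n^{-1/2})$.

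Take $C_0$ large. By Hoeffding's inequality, outside an event of probability at most $C\sum_j(n+j)^{-3}=O(n^{-2})$,

$$|S_j(h)|\le\ell_j,\qquad \Big|r^{-1}\sum_{l\le r}e_j(X_l)-Ee_j(X)\Big|\le\ell_j\qquad\text{for all }j\ge0.$$

The functionals $S_j$ are Lipschitz in the uniform norm, uniformly in $j$. So the search for $\tilde h$ succeeds, and $|S_j(\tilde h)-S_j(h)|\le3\ell_j$. Put $D=\sum_j\ell_j|\delta_j|$. Expanding the last factor below in its Fourier series, we get

$$\frac cr\sum_{l\le r}\delta^2(X_l)\le\frac1r\sum_{l\le r}\big[\Psi(X_l,\tilde h(X_l))-\Psi(X_l,h(X_l))\big]\delta(X_l)\le CD.$$

Next, $\ell_{|j\pm k|}\le\ell_j+\ell_k$ and $\sum|\delta_j|\le C$. Expanding $\delta^2$ shows that its empirical mean differs from $\int\delta^2(x)\pi(x)\,dx$ by at most $CD$. Thus $\|\delta\|^2\le CD$.

Split the sum $D$ at $j=n^{1/4}$. The Cauchy–Schwarz inequality and (2.1) give

$$D\le C(\ln n/r)^{1/2}\big[n^{1/8}\|\delta\|+(\ln n)^{-s'}\big].$$

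Therefore

$$\|\delta\|^2\le Cn^{1/4}r^{-1}\ln n+Cr^{-1/2}(\ln n)^{1/2-s'}=o(n^{-1/2}).\qquad\square$$

**PROOF OF LEMMA 7.2.** Hölder's inequality gives

$$\|g\|_\infty^2/\|g\|^2\le k_1(g)\le k_q(g). \tag{7.12}$$

Choose a real trigonometric polynomial $w_1$ with $\frac12\min w\le w_1\le w$ and with $\int(w-w_1)$ small. Let $J'$ be its degree.

We claim that $F_q(w_1)\ge(1-\varepsilon)F_q(w)$. If $k_q(g)\ge2\bar w/\min w$, the functional in (2.3) for $w_1$ is at least $\bar w$, and $\bar w\ge F_q(w)$ by the choice $g=1$. For the other $g$, (7.12) shows that replacing $w$ by $w_1$ changes the functional by at most $(2\bar w/\min w)^2\int(w-w_1)$. This proves the claim.

Let $g^\circ=g-g^\partial$. The polynomial $u=w_1g^\circ$ belongs to $\mathbb C^J$, and

$$\int|u|^2/w\le\int w_1|g^\circ|^2=\int g^\circ\bar u.$$

Hence $\|g^\circ\|_*\ge\|g^\circ\|_{w_1}$. By (2.3),

$$\|g^\circ\|^2\le F_q(w_1)^{-\gamma}\,|g^\circ|_q^q\,\|g^\circ\|_*^{2\gamma}.$$

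The norms $\|\cdot\|$ and $\|\cdot\|_*$ are equivalent, with constants depending only on $w$. If $\|g^\partial\|\le\varepsilon\|g\|$, replacing $g^\circ$ by $g$ in the last inequality therefore costs a factor $1+C\varepsilon$. Otherwise,

$$\|g\|^2/\|g\|_*^{2\gamma}\le C\|g\|^q\le C\varepsilon^{-q}|g^\partial|_q^q.\qquad\square$$

**PROOF OF THEOREM 4.1.** The case $\beta=\infty$ is immediate, so let $\beta<\infty$. Put $a=1/\alpha<2$ and

$$G(t)=\int_0^\infty(1+u)^{-a}(1+tu)^{-2}\,du.$$

The tangent inequality for the convex function $x^{1+a/2}$ at $x=(1+u)^{-2}$ gives

$$\kappa(T)\ge1+(1+a)(1+a/2)\,[EG(T)-G(1)]. \tag{7.13}$$

Beta integrals yield

$$G(1)=\frac1{a+1},\qquad G'(1)=-\frac2{(a+1)(a+2)},\qquad \frac{G''(1)}{G'(1)}=-\frac6{a+3}.$$

Also, $G(0)=G(0+)$ equals $1/(a-1)$ if $a>1$ and is infinite otherwise. Define

$$\Gamma(t)=G(t)-G(1)-G'(1)(t^\beta-1)/\beta.$$

We show that $\Gamma\ge0$ on $[0,\infty)$ if and only if $\Gamma(0)\ge0$. We have $\Gamma'(t)=t^{\beta-1}[\phi(0)-\phi(\ln t)]$, where

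$$\phi(x)=-e^{(1-\beta)x}G'(e^x)=2\int_{-\infty}^\infty\frac{e^{(1-\beta)x+2y}}{(1+e^y)^a(1+e^{x+y})^3}\,dy.$$

The integrand is log-concave in $(x,y)$. Marginals of log-concave functions are log-concave [Prékopa (1973)], so $\phi$ is log-concave. Moreover,

$$(\ln\phi)'(0)=1-\beta-\frac6{a+3}<0.$$

Thus $\phi>\phi(0)$ exactly on an interval $(x_0,0)$, where $-\infty\le x_0<0$. It follows that $\Gamma$ is nondecreasing on $(0,e^{x_0})$, decreasing on $(e^{x_0},1)$ and increasing on $(1,\infty)$. Since $\Gamma(1)=0$, the claim follows.

For $a\le1$ we have $\Gamma(0)=\infty$. For $a>1$,

$$\Gamma(0)=\frac2{a+1}\Big[\frac1{a-1}-\frac1{(a+2)\beta}\Big].$$

In both cases $\Gamma(0)\ge0$ is equivalent to (4.1).

If (4.1) holds and $ET^\beta\le1$, then

$$EG(T)-G(1)\ge G'(1)(ET^\beta-1)/\beta\ge0,$$

and (7.13) gives $\kappa(T)\ge1$.

If (4.1) fails, choose $t\in(0,1)$ with $\Gamma(t)<0$. Let $T_\eta$ equal $t$ with probability $\eta$, and $((1-\eta t^\beta)/(1-\eta))^{1/\beta}$ otherwise. Then $ET_\eta^\beta=1$. Since $T_\eta\ge t$, we may differentiate under the integral in (2.2), which gives

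$$\frac{d}{d\eta}\kappa(T_\eta)\Big|_{\eta=0}=(1+a)(1+a/2)\,\Gamma(t)<0.$$

Hence $\kappa(T_\eta)<1$ for small $\eta>0$. □

**PROOF OF THEOREM 4.2.** (i) The inequality $F_1\le F_q$ follows from (7.12), and the choice $g=1$ gives $F_q\le\bar w$.

For $q=1$, normalize $|g|_1=1$ and put $u=|g|^2\le1$. By the Cauchy–Schwarz inequality, the functional in (2.3) satisfies

$$\frac{\int uw}{(\int u)^2}\ge\frac1{\int u/w}\ge F.$$

If it tends to $F$ along some sequence, then $u\to1$ in $L_1$, and so it also tends to $\bar w$. The equality $F=\bar w$ forces $w$ to be constant.

(ii) Put $k=k_1(g)\ge1$. Bounding the off-diagonal terms of the Toeplitz form gives

$$\|g\|_w^2\ge\bar w\|g\|^2-\omega(|g|_1^2-\|g\|^2).$$

The functional for $q=1$ is therefore at least $\bar w+(k-1)(\bar w-\omega k)$. It is also at least $k\min w\ge k\omega$. One of these two bounds is at least $\bar w$, so $F_1=\bar w$, and (i) gives $F_q=\bar w$. If $\min w\ge\bar w/2$, then $\omega\le\int(w-\min w)\le\min w$.

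(iii) Take $g=1+ze_k$, with $k$ attaining the maximum $\omega$ and with a suitable $z$ of modulus 1. This gives $F_q\le2(\bar w-\omega)<\bar w$. □
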